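\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaposagain}{Lemma' \ref{lem:positive}}
\newtheorem*{lemmamuagain}{Lemma' \ref{lem:mu}}
\newtheorem*{theoremagain}{Theorem' \ref{thm:main}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\PdirW}{PdirW}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Act}{\mathcal{S}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
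\newcommand{\vv}{\bm{v}}
\newcommand{\uu}{\bm{u}}
\newcommand{\dd}{\bm{d}}
\newcommand{\rr}{\bm{r}}
\newcommand{\pp}{\bm{p}}
\newcommand{\nn}{\bm{n}}
\newcommand{\av}{\bm{a}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\away}{\mathsf{A}}
\newcommand{\FW}{\mathsf{FW}}
\newcommand{\CA}{C_f^{\away}}
\newcommand{\muA}{\mu_f^{\away}}
\newcommand{\rhoA}{\rho_f^{\away}}
\newcommand{\gA}{\gamma^{\away}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Linear Convergence Proof\\ for Frank-Wolfe with Away-Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Lacoste-Julien and Jaggi~\cite{LJJ13} that the Frank-Wolfe algorithm with away-steps converges linearly for smooth strongly convex functions on polytopes. We obtain their affine invariant rate and their lower bound on it by the pyramidal width, with the same constants, and we prove that this width is positive. The geometric part of the analysis is reduced to one projection onto a cone. It needs no induction over faces, no linear programming duality and no second condition measure, and it works for every norm.
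\end{abstract}

The Frank-Wolfe algorithm~\cite{FW56} minimizes a convex function over a convex set by solving one linear problem per iteration. On a polytope it can be slow when the optimum lies on the boundary. Wolfe~\cite{Wol70} proposed as a remedy to also allow steps away from vertices that were selected earlier.

Lacoste-Julien and Jaggi~\cite{LJJ13} showed that this variant has a global linear rate on strongly convex objectives, wherever the optimum lies. Their result has an algorithmic part, which gives the rate as a ratio $\muA/(4\CA)$ of two affine invariant constants, and a geometric part, which bounds $\muA$ from below by means of the \emph{pyramidal width} of the polytope. Most of the effort, in their paper and in later ones, goes into the geometric part.

\paragraph{Contributions.}
We simplify both parts. For the geometric one, we split the negative gradient as $\rr=\pp+\nn$, where $\pp$ is its projection onto the cone of feasible directions. The main observation is that \emph{the residual $\nn$ exposes the face to which the definition of the pyramidal width should be applied}. This face contains all active vertices, $\pp$ is a feasible direction in it, and $\rr$ and $\pp$ agree along it. The bound then takes two lines, and the restriction of~\cite{LJJ13} to inner product norms is not needed. For the algorithmic part, we evaluate the quadratic bound on the progress at one explicit step-size, which always lies in $[0,1]$. This removes the separate estimates for steps that are clipped at length one.

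\paragraph{Related Work.}
An asymptotic linear rate for away-steps, depending on the position of the optimum, was shown in~\cite{GM86}, and a global rate for a different algorithm in~\cite{GH16}. The proof of the geometric bound in~\cite{LJJ13}, and its revision in~\cite{LJJ15}, project the gradient along a descending chain of faces and control an angle at each stage. Our argument grew out of theirs, and produces a suitable face at once. Beck and Shtern~\cite{BS17} gave a proof by duality, but for another constant, which involves the vertex-facet distance and the size of the active set.

The simplest route to the full result that we know of is due to Pe\~na and Rodr\'iguez~\cite{PR19}. They express the worst-case gap as the length of a segment by linear programming duality (their Proposition~1), identify its minimum with the \emph{facial distance} by complementary slackness and a closest-pair argument (Theorem~1), and then show that this distance equals the pyramidal width (Theorem~2). See~\cite[Proposition~2.31]{BCC22} for a direct proof of the equality. The short convergence analyses of~\cite{GP18,WPP24} also give bounds in terms of facial distances, which are linked to the pyramidal width by this equality. Our proof uses none of these three steps. The facial distance remains the better tool for computing the width of a given polytope~\cite{PW26}.

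The splitting $\rr=\pp+\nn$ is Moreau's decomposition~\cite{Mor62}, and it has been used for Frank-Wolfe methods before. In the Euclidean case, our inequality~\eqref{eq:numerator} is in~\cite[Lemma~1]{GMP20}. Closest to this note, Rinaldi and Zeffiro~\cite[Lemma~3.1]{RZ20} state the Euclidean case of our inequality~\eqref{eq:denominator}. They derive it from the equality of~\cite{PR19} and a further lemma on maximal step-sizes. What we have not found in earlier work is its direct proof by the face that $\nn$ exposes. In the algorithmic part, the comparison of the search direction with half of the gap, the bound $\muA\le\CA$ and the count of drop steps are taken from~\cite{LJJ13}. Testing a quadratic model at a fixed fraction of the way to the optimum is a standard device for proximal gradient methods~\cite{Nes13}.

\section{The Frank-Wolfe Algorithm, and Away-Steps}

We work in $\R^m$ with an inner product $\ip{\cdot}{\cdot}$. The goal is to minimize a convex differentiable function $f:\R^m\to\R$ over a compact convex set $\D=\conv(\V)$, where $\V$ denotes the vertices (extreme points) of $\D$. An \emph{active set} for $\x\in\D$ is a finite set $S\subseteq\V$ such that $\x=\sum_{\vv\in S}\alpha_{\vv}\vv$ for some strictly positive weights summing to one. We write $\Act_{\x}$ for the family of all active sets for $\x$.

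\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Frank-Wolfe with Away-Steps}

\smallskip
Start from $\x^{(0)}\in\V$ with $S^{(0)}:=\{\x^{(0)}\}$. For $k=0,1,\dots$, with $\rr_k:=-\nabla f(\x^{(k)})$:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Choose $\s_k\in\argmax_{\s\in\V}\ip{\rr_k}{\s}$ and $\vv_k\in\argmin_{\vv\in S^{(k)}}\ip{\rr_k}{\vv}$.
\item If $\ip{\rr_k}{\s_k-\x^{(k)}}\ge\ip{\rr_k}{\x^{(k)}-\vv_k}$, let $\dd_k:=\s_k-\x^{(k)}$ and $\gmax:=1$ \emph{(FW step)}.\\
Otherwise, let $\dd_k:=\x^{(k)}-\vv_k$ and $\gmax:=\alpha_{\vv_k}/(1-\alpha_{\vv_k})$ \emph{(away step)}.
\item Choose $\gamma_k\in[0,\gmax]$ and set $\x^{(k+1)}:=\x^{(k)}+\gamma_k\dd_k$.
\item Update the weights by the same formula, and let $S^{(k+1)}$ be their support.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Drop Steps.}
An away step with $\gamma_k=\gmax$ is called a \emph{drop step}. It removes $\vv_k$ from the active set and adds no vertex. Any other step adds at most one vertex. (If $\alpha_{\vv_k}=1$, a FW step is taken, so $\gmax$ is always defined.)

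\paragraph{Error and Gap.}
We fix a minimizer $\x^*$, which need not be unique, and write
\[
h_k:=f(\x^{(k)})-f(\x^*),\qquad
g_k:=\ip{\rr_k}{\s_k-\vv_k}=\max_{\s\in\D,\ \vv\in S^{(k)}}\ip{\rr_k}{\s-\vv}\ \ge 0 .
\]
To exclude a trivial case, we assume $h_0>0$.

\section{Affine Invariant Constants for Smoothness and Strong Convexity}

The constants in this section and the next are those of~\cite{LJJ13}. Let $B_f(\y,\x):=f(\y)-f(\x)-\ip{\nabla f(\x)}{\y-\x}$, which is non-negative by convexity.

\paragraph{Curvature.}
Smoothness is measured along both FW and away directions by
\begin{equation}\label{eq:C}
\CA:=\sup_{\x,\s\in\D,\ 0<|\gamma|\le1}\ \frac{2}{\gamma^2}\,B_f\big(\x+\gamma(\s-\x),\,\x\big).
\end{equation}

\paragraph{The Smallest Gap on a Face.}
A \emph{face} of $\D$ through a point $\x\in\D$ is a set
\begin{equation}\label{eq:face}
\K=\{\z\in\D:\ip{\nn}{\z-\x}=0\},\qquad\text{where }\ip{\nn}{\z-\x}\le0\text{ for all }\z\in\D .
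\end{equation}
The choice $\nn=\zero$ gives $\D$ itself. \emph{Every $S\in\Act_{\x}$ is contained in $\K$}, because the non-positive terms $\alpha_{\vv}\ip{\nn}{\vv-\x}$, $\vv\in S$, sum to zero. For a vector $\rr$, we define
\[
W(\K,\rr,\x):=\inf_{S\in\Act_{\x}}\ \max_{\s\in\K,\ \vv\in S}\ip{\rr}{\s-\vv}.
\]
In particular, $W(\D,\rr_k,\x^{(k)})\le g_k$.

\paragraph{Geometric Strong Convexity.}
For $\x,\y\in\D$ and $\rr:=-\nabla f(\x)$, we call $(\x,\y)$ a \emph{descent pair} if $\ip{\rr}{\y-\x}>0$. Let\footnote{In the notation of~\cite{LJJ13}, the denominator $W(\D,\rr,\x)$ is $\ip{\rr}{\s_f(\x)-\vv_f(\x)}$.}
\begin{equation}\label{eq:mu}
\muA:=\inf_{\text{descent pairs }(\x,\y)}\ \frac{2\,B_f(\y,\x)}{\gA(\x,\y)^2},
\qquad\text{where}\quad
\gA(\x,\y):=\frac{\ip{\rr}{\y-\x}}{W(\D,\rr,\x)} .
\end{equation}
Since $\x\in\conv(S)$ for each $S\in\Act_{\x}$, we have $W(\D,\rr,\x)\ge\ip{\rr}{\y-\x}$, and so $0<\gA(\x,\y)\le1$.

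\section{Linear Convergence with Away-Steps}

\paragraph{Pyramidal Width.}
Let $\D$ be a polytope, and let $\norm{\cdot}$ be any norm, with dual norm $\norm{\dd}_*:=\max_{\norm{\uu}\le1}\ip{\dd}{\uu}$. The \emph{pyramidal width} of $\D$ is\footnote{In~\cite{LJJ13}, the ratio in~\eqref{eq:width} is written as the least width in direction $\dd$ of a pyramid $S\cup\{\s\}$, where $S\in\Act_{\x}$ and $\s$ maximizes $\ip{\dd}{\cdot}$ on $\K$. This is the same number: as $S\subseteq\K$, the maximum of $\ip{\dd}{\cdot}$ on the pyramid is attained at $\s$, and the minimum on $S$.}
\begin{equation}\label{eq:width}
\PdirW(\D):=\inf\left\{\frac{W(\K,\dd,\x)}{\norm{\dd}_*}\ :\ \K\text{ a face of }\D,\ \ \x\in\K,\ \ \dd\in\cone(\K-\x)\setminus\{\zero\}\right\}.
\end{equation}
Here $\cone(\cdot)$ is the set of non-negative linear combinations. By convexity, $\cone(\K-\x)=\{\lambda(\z-\x):\lambda\ge0,\ \z\in\K\}$.

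\begin{lemma}\label{lem:positive}
Every polytope $\D$ has $\PdirW(\D)>0$.
\end{lemma}

Definition~\eqref{eq:width} only concerns feasible directions, whereas the negative gradient can point out of the domain. The next lemma bridges this difference. We say that $f$ is $\mu$-\emph{strongly convex} on $\D$ if $B_f(\y,\x)\ge\frac\mu2\norm{\y-\x}^2$ for all $\x,\y\in\D$.

\begin{lemma}\label{lem:mu}
If $f$ is $\mu$-strongly convex on a polytope $\D$ for an arbitrary norm, with $\mu\ge0$, then $\muA\ge\mu\cdot\PdirW(\D)^2$.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume $0<\CA<\infty$, and let $\rhoA:=\muA/(4\CA)$. Run Algorithm~1 with exact line-search on $[0,\gmax]$, or with the explicit step-size $\gamma_k:=\min\{1,\gmax,g_k/(2\CA)\}$. Then every step other than a drop step satisfies
\[
h_{k+1}\le(1-\rhoA)\,h_k .
\]
At most $k/2$ of the first $k$ steps are drop steps, and $h_k\le h_0\exp(-\frac12\rhoA k)$ for all $k$.
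\end{theorem}

The theorem gives a linear rate whenever $\muA>0$. By the two lemmas, this is the case for every strongly convex function ($\mu>0$) on a polytope. If moreover $\nabla f$ is $L$-Lipschitz on $\D+\D-\D$, then the usual bound $B_f(\y,\x)\le\frac L2\norm{\y-\x}^2$ gives $\CA\le L\diam(\D)^2$, and hence
\[
\rhoA\ \ge\ \frac{\mu}{4L}\left(\frac{\PdirW(\D)}{\diam(\D)}\right)^2\ >\ 0 .
\]
All three statements are proved in Appendix~\ref{app}.

\newpage
\appendix

\section{Linear Convergence with Away-Steps: Proofs}\label{app}

\subsection{Geometric Strong Convexity and the Pyramidal Width}

We use three textbook facts~\cite{HUL01,Zie95}. A cone generated by finitely many vectors is closed. A polytope has finitely many faces, each being the convex hull of the vertices it contains. The projection $\pp$ of a point $\rr$ onto a non-empty closed convex set $\T$, for the distance given by the inner product, exists and satisfies $\ip{\rr-\pp}{\uu-\pp}\le0$ for all $\uu\in\T$.

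\begin{lemmaposagain}
Every polytope $\D$ has $\PdirW(\D)>0$.
\end{lemmaposagain}
\begin{proof}
Fix a face $\K$ and a non-empty set $S\subseteq\V\cap\K$, and let $A:=\{\s-\vv:\s\in\V\cap\K,\ \vv\in S\}$. The continuous function
\[
\varphi(\dd):=\max_{\av\in A}\ip{\dd}{\av}=\max_{\s\in\K,\ \vv\in S}\ip{\dd}{\s-\vv}
\]
is positive at every non-zero $\dd\in\cone(A)$, since $\ip{\dd}{\dd}>0$ is a non-negative combination of the numbers $\ip{\dd}{\av}$. The unit vectors of $\cone(A)$ form a compact set, so $\varphi(\dd)\ge c_{\K,S}\norm{\dd}_*$ on $\cone(A)$ for some $c_{\K,S}>0$. Whenever $S\in\Act_{\x}$, we have $\K-\x\subseteq\conv(A)$, so this bound holds on $\cone(\K-\x)$. Thus $\PdirW(\D)$ is at least the smallest of the finitely many numbers $c_{\K,S}$.
\end{proof}

\begin{lemmamuagain}
If $f$ is $\mu$-strongly convex on a polytope $\D$ for an arbitrary norm, with $\mu\ge0$, then $\muA\ge\mu\cdot\PdirW(\D)^2$.
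\end{lemmamuagain}
\begin{proof}
Write $\delta:=\PdirW(\D)$, and take a descent pair $(\x,\y)$ with $\rr:=-\nabla f(\x)$. Let $\pp$ be the projection of $\rr$ onto the closed cone $\T:=\cone(\D-\x)=\cone(\V-\x)$, and let $\nn:=\rr-\pp$. The projection inequality at $\uu=\zero$ and $\uu=2\pp$ gives $\ip{\nn}{\pp}=0$. At $\uu=\z-\x$, it then gives $\ip{\nn}{\z-\x}\le0$ for all $\z\in\D$. Hence
\begin{equation}\label{eq:numerator}
0<\ip{\rr}{\y-\x}\le\ip{\pp}{\y-\x}\le\norm{\pp}_*\norm{\y-\x},
\end{equation}
and in particular $\pp\ne\zero$.

Let $\K$ be the face~\eqref{eq:face} defined by $\nn$. Writing $\pp=\lambda(\z-\x)$ with $\lambda>0$ and $\z\in\D$, we see from $\ip{\nn}{\pp}=0$ that $\z\in\K$. So $\pp\in\cone(\K-\x)$, and~\eqref{eq:width} applies to $\pp$. Moreover, $\K$ contains every active set for $\x$, and $\ip{\rr}{\s-\vv}=\ip{\pp}{\s-\vv}$ for all $\s,\vv\in\K$. Therefore
\begin{equation}\label{eq:denominator}
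W(\D,\rr,\x)\ \ge\ W(\K,\rr,\x)\ =\ W(\K,\pp,\x)\ \ge\ \delta\,\norm{\pp}_* .
\end{equation}
Dividing~\eqref{eq:numerator} by~\eqref{eq:denominator} gives $\delta\,\gA(\x,\y)\le\norm{\y-\x}$. By strong convexity, $2B_f(\y,\x)\ge\mu\,\delta^2\,\gA(\x,\y)^2$, which is the claim.
\end{proof}

\subsection{Proof of the Linear Rate}

\begin{theoremagain}
Assume $0<\CA<\infty$, and let $\rhoA:=\muA/(4\CA)$. With line-search or with the explicit step-size, every step of Algorithm~1 other than a drop step satisfies $h_{k+1}\le(1-\rhoA)h_k$. At most $k/2$ of the first $k$ steps are drop steps, and $h_k\le h_0\exp(-\frac12\rhoA k)$.
\end{theoremagain}
\begin{proof}
Write $\rho:=\rhoA$. The vertex $\x^{(0)}$ is not optimal, and its only active set is $\{\x^{(0)}\}$. So $(\x^{(0)},\s_0)$ is a descent pair with $\gA(\x^{(0)},\s_0)=1$. This gives $\muA\le2B_f(\s_0,\x^{(0)})\le\CA$, that is, $0\le\rho\le\frac14$.

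\emph{Progress of a step.}
Let $\x:=\x^{(k)}$. The two candidate directions sum to $\s_k-\vv_k$ and the algorithm takes the better one, so $\ip{\rr_k}{\dd_k}\ge g_k/2$. By~\eqref{eq:C},
\[
f(\x)-f(\x+\gamma\dd_k)\ \ge\ q(\gamma):=\frac{\gamma}{2}\,g_k-\frac{\gamma^2}{2}\,\CA
\qquad\text{for all }\gamma\in[0,1].
\]
Line-search maximizes the left-hand side over $[0,\gmax]$, and the explicit step-size maximizes $q$ over $[0,\min\{1,\gmax\}]$. Both functions are concave in $\gamma$ and vanish at $0$. In particular, $h_{k+1}\le h_k$ at every step.

Now consider a step that is not a drop step. Then either $\gmax=1$, or $\gamma_k<\gmax$. In the second case, $\gamma_k$ remains a maximizer when the constraint $\gamma\le\gmax$ is removed, by concavity. So for both step-size rules,
\begin{equation}\label{eq:progress}
h_k-h_{k+1}\ \ge\ q(\gamma)\qquad\text{for all }\gamma\in[0,1].
\end{equation}

\emph{Comparison with the error.}
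If $h_k=0$, then $h_{k+1}=0$ as well. Otherwise $(\x,\x^*)$ is a descent pair by convexity, and we let $t:=\gA(\x,\x^*)\in(0,1]$. From~\eqref{eq:mu} and $W(\D,\rr_k,\x)\le g_k$, we get
\[
h_k=\ip{\rr_k}{\x^*-\x}-B_f(\x^*,\x)\ \le\ t\,g_k-\frac{t^2}{2}\,\muA .
\]
Using~\eqref{eq:progress} at $\gamma=2\rho t\in[0,1]$, together with $4\rho\,\CA=\muA$, we obtain
\[
h_k-h_{k+1}\ \ge\ q(2\rho t)\ =\ \rho\Big(t\,g_k-\frac{t^2}{2}\,\muA\Big)\ \ge\ \rho\,h_k .
\]

\emph{Number of drop steps.}
If $N$ of the first $k$ steps are drop steps, then $1\le|S^{(k)}|\le1+(k-N)-N$, so $N\le k/2$. As no step increases the error, $h_k\le(1-\rho)^{k/2}h_0\le h_0\exp(-\frac12\rho k)$.
\end{proof}

\begin{remark}
The same choice of step-size also proves the second result of~\cite{LJJ13}, on the algorithm without away-steps when $\x^*$ is in the relative interior of $\D$. Let $C_f$ be defined as in~\eqref{eq:C}, with $\gamma>0$ only. For $\x\ne\x^*$, let $\overline{\s}$ be the last point of $\D$ on the ray from $\x$ through $\x^*$. Let $\mu_f^{\FW}$ be the infimum of the expression in~\eqref{eq:C} over $\x\ne\x^*$, $\s=\overline{\s}$ and $\gamma\in(0,1]$, so that $\rho:=\mu_f^{\FW}/C_f\le1$. At $\x=\x^{(k)}$, write $\x^*=\x+t(\overline{\s}-\x)$ with $t\in(0,1]$, and $g:=\ip{\rr_k}{\s_k-\x}$. As above, $h_k\le tg-\frac{t^2}{2}\mu_f^{\FW}$. A FW step with line-search, or with step-size $\min\{1,g/C_f\}$, gains at least $\gamma g-\frac{\gamma^2}{2}C_f$ for every $\gamma\in[0,1]$. Taking $\gamma=\rho t$ gives $h_{k+1}\le(1-\rho)h_k$.
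\end{remark}

\end{document}
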